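\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title[Lower bounds and off-diagonal acceleration]{Lower bounds and off-diagonal acceleration for systems of variational inequality problems of gradient type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how fast two weakly coupled variational inequality problems can be solved when each mapping is a gradient in its own variable. We begin with the symmetric case, the problem for $F(x,x)$, where $F$ is a $1$-strongly monotone gradient in its first argument and is $(\kappa,q)$-Lipschitz continuous, $0<q<1<\kappa$. In infinite dimension, no deterministic method guarantees a convergence factor below $1-r_*$, where $r_*>0$ solves $\kappa r_*^2+qr_*=1-q$. We attain $(1-r_*)^{1/2}$ with constraints and $1-\frac{25}{27}r_*$ without them. Next, let $\kappa\ge5$ and $q\ge\frac12$. We prove that the best deterministic methods which evaluate $F$ only at pairs $(x,x)$ take of order $\sqrt\kappa/(1-q)$ evaluations per digit at high accuracy. Off the diagonal, the optimal order drops to $\sqrt{\kappa/(1-q)}+1/(1-q)$. In the same range, we find the optimal order of the number of evaluations of each of the two mappings of a system.
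\end{abstract}

\maketitle

\section{\bf Introduction}

In what follows, $H,H',H_1,\dots,H_4$ are real Hilbert spaces, and the sets $C\subseteq H$ and $C_s\subseteq H_s$ are nonempty, closed and convex.

For $h:H\to H$, the {\it variational inequality problem} (VIP) asks for $x^*\in C$ with
\begin{equation}\label{vip}
\ip{h(x^*)}{z-x^*}\ge0,\quad\forall z\in C.
\end{equation}
Equilibrium models with two agents lead to a {\it system} of such problems (SVIP), see Pang \cite{pang}. Here one seeks $(x^*,y^*)\in C_1\times C_2$ with
\begin{equation}\label{svip}
\ip{F(x^*,y^*)}{z_1-x^*}\ge0,\quad \ip{G(x^*,y^*)}{z_2-y^*}\ge0,\quad\forall z_s\in C_s .
\end{equation}

Building on Censor, Gibali and Reich \cite{cgr}, Kazmi \cite{kaz} studied the {\it split} system (SSpVIP). It requires in addition that $(Ax^*,By^*)$ solve a second system, with mappings $f,g$ on $C_3\times C_4$, where $A$ and $B$ are bounded linear operators. He assumed that $F$ is $\alpha_1$-strongly monotone in $x$ and $(\beta_1,\epsilon_1)$-Lipschitz continuous, that is,
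$$\|F(x,y)-F(x',y')\|\le\beta_1\|x-x'\|+\epsilon_1\|y-y'\|,$$
that $G$ is $\alpha_2$-strongly monotone in $y$ and $(\epsilon_2,\beta_2)$-Lipschitz continuous, and likewise for $f,g$. Under further conditions on the constants, he proved that a projection method converges whenever a solution exists. Put
$$\kappa_i=\frac{\beta_i}{\alpha_i},\qquad q=\sqrt{\frac{\epsilon_1\epsilon_2}{\alpha_1\alpha_2}},\qquad \delta=1-q .$$
His contraction estimate needs $q<1$, and we assume this throughout. Replacing $F,G$ by $F(x,sy)/\alpha_1$ and $G(x,sy)/(s\alpha_2)$, where $s=q\alpha_1/\epsilon_1$, we arrange that $\alpha_i=1$, $\beta_i=\kappa_i$ and $\epsilon_i=q$. Errors are measured after this normalization. The pair $(F,G)$ is then $\delta$-strongly monotone and Lipschitz continuous, so SVIP\eqref{svip} has exactly one solution.

We ask how far the rate in \cite{kaz} can be improved. By the {\it cost} of a method we mean the number of evaluations needed to reduce the distance to the solution by a small factor $\varepsilon$, divided by $\ln(1/\varepsilon)$. For $\kappa_1=\kappa_2=\kappa\ge2$, the estimates of \cite{kaz} give at best a cost of order $\kappa^2/\delta^2$.

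\medskip
\noindent{\it Two special cases:}

\smallskip
\noindent{\bf I.} If $H_1=H_2=H$, $C_1=C_2=C$ and $G(x,y)=F(y,x)$, then $x^*=y^*$ and SVIP\eqref{svip} becomes
\begin{equation}\label{sym}
x^*\in C,\qquad\ip{F(x^*,x^*)}{z-x^*}\ge0,\quad\forall z\in C.
\end{equation}
This is problem (1.10) of \cite{kaz}. It is also VIP\eqref{vip} for $h(x)=F(x,x)$, and Algorithm 3 of \cite{kaz} uses $F$ only through $h$. Without further structure little is lost in this way. Indeed, every $\delta$-strongly monotone, $(\kappa-q)$-Lipschitz mapping $h$ arises from $F(x,y)=h(x)+q(x-y)$. Hence, for $\kappa\ge2$, the known bounds for VIP\eqref{vip} show that the optimal cost is of order $\kappa/\delta$ and is attained by the extragradient method \cite{azi,tse}.

\smallskip
\noindent{\bf II.} If $F(\cdot,y)$ and $G(x,\cdot)$ are gradients, we call the system {\it of gradient type}. It is then the Nash equilibrium problem of a two-person game, which need not be zero-sum. Problem \eqref{sym} of gradient type describes symmetric equilibria, and also the stable points of performative prediction \cite{per}. This is the case that we treat.

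\medskip
For problem \eqref{sym} of gradient type, the projected gradient method has cost $O(\kappa/\delta)$ \cite{men}. Drusvyatskiy and Xiao \cite{dx} showed that an accelerated method keeps its rate when $q=O(\kappa^{-1/4})$. Freezing the second argument and solving each subproblem by an accelerated method gives $\sqrt\kappa/\delta$ up to logarithms; compare the stagewise methods of \cite{dx}. Methods that reduce the communication between players are studied in \cite{luo,zin}. In the additive case $F(x,y)=\nabla\psi(x)+h(y)$, with both terms available separately, the better order $\sqrt{\kappa/\delta}+1/\delta$ can be obtained from the methods of Chen, Lan and Ouyang \cite{clo,lo}. Exact optimal factors are known at the two ends of the class. For $q=0$ the factor is $1-\kappa^{-1/2}$, by the lower bound of Drori and Taylor \cite{dt} and the triple momentum method \cite{tmm}. For $\kappa=1$ it is the factor $q$ of Picard iteration; see \cite{nem,pr}.

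We prove two lower bounds for deterministic methods in infinite dimension (Theorem \ref{low}). The first joins the two exact factors by one formula: no method beats $1-r_*$, where $\kappa r_*^2+qr_*=\delta$. Its order can be guessed from the classical examples. We show that its value is also nearly attained, on the whole class and with no additive structure (Theorem \ref{up}). Without constraints, the loss in $r_*$ is below $8\%$ and tends to zero as $\kappa\delta\to0$ or $\kappa\delta\to\infty$.

The second bound shows that, for mappings of gradient type, problem \eqref{sym} is strictly easier than the VIP to which it reduces. For $\kappa\ge5$ and $q\ge\frac12$, the optimal cost is of order
$$\frac{\sqrt\kappa}{\delta}\ \text{ with the values }F(x,x),\qquad\quad \sqrt{\frac\kappa\delta}+\frac1\delta\ \text{ with the values }F(x,y).$$
At $\delta=1/\kappa$ these orders are $\kappa^{3/2}$ and $\kappa$, although the values off the diagonal play no part in the statement of the problem. We know of no earlier separation of this kind. We close with the consequences for SVIP\eqref{svip} and for SSpVIP.

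\section{\bf Iterative Algorithms}

Recall that a point $p\in C$ equals the metric projection $P_C(x)$ exactly when
\begin{equation}\label{proj}
\ip{x-p}{z-p}\le0,\quad\forall z\in C.
\end{equation}
The mapping $P_C$ is nonexpansive, and it is the gradient of the convex function $\frac12\|x\|^2-\frac12\operatorname{dist}(x,C)^2$. If $\varphi$ is convex and $\nabla\varphi$ is $L$-Lipschitz continuous, then \cite[Theorem 2.1.5]{nes}
\begin{equation}\label{smooth}
\frac{\|\nabla\varphi(x')-\nabla\varphi(x)\|^2}{2L}\le\varphi(x')-\varphi(x)-\ip{\nabla\varphi(x)}{x'-x}\le\frac L2\|x'-x\|^2 .
\end{equation}
For convex differentiable $\varphi$, the right inequality in turn implies that $\nabla\varphi$ is $L$-Lipschitz continuous.

From now on $0<q<1<\kappa$, $\delta=1-q$ and $K=\kappa-1$. Let $r_*=r_*(\kappa,q)$ be the positive root of
\begin{equation}\label{root}
\kappa r^2+qr=\delta,\qquad\text{equivalently}\qquad Kr^2=(\delta-r)(1+r).
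\end{equation}
These two forms give
\begin{equation}\label{size}
r_*<\delta,\qquad r_*\le\sqrt{\frac\delta\kappa},\qquad \frac1{r_*}=\frac{q+\sqrt{q^2+4\kappa\delta}}{2\delta}\le\sqrt{\frac\kappa\delta}+\frac1\delta .
\end{equation}

Our first scheme is a strongly convex variant of Nesterov's method, in the form of Auslender and Teboulle \cite{at}. We leave the second argument of $F$ free.

\begin{alg}
Fix $c\in(0,1)$, put $a=Kc$, and take $w_0=z_0\in C$. For $n\ge0$, compute
\begin{align*}
x_n&=(1-c)w_n+cz_n,\\
z_{n+1}&=P_C\Big(\frac{az_n+x_n-F(x_n,y_n)}{1+a}\Big),\\
w_{n+1}&=(1-c)w_n+cz_{n+1},
\end{align*}
where the points $y_n$ are to be specified.
\end{alg}

The choice $y_n=x_n$ stays on the diagonal. The choice $y_n=z_n$ carries over to a non-additive $F$ the idea of \cite{clo}, where the gradient term is evaluated at an averaged point and the other term is not. The next scheme is modelled on the triple momentum method \cite{tmm}, and its analysis on the Lyapunov function of \cite{cyr}.

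\begin{alg}
Let $C=H$. Fix $r\in(0,\delta)$, put $\tau=1-r$, $\eta=r/\delta$ and $\omega=1+\sqrt{1-\eta}$, and take $x_0=z_0$. For $n\ge0$, compute
\begin{align*}
z_{n+1}&=(1-\eta)z_n+\eta\big(x_n-F(x_n,z_n)\big),\\
x_{n+1}&=\tau^2x_n+(1-\tau^2)\Big(z_{n+1}+\frac{\tau^2}{\omega+r\tau}(z_{n+1}-z_n)\Big).
\end{align*}
\end{alg}

For SVIP\eqref{svip} we run two copies of Algorithm 1 at different speeds, in the spirit of sliding methods \cite{lo}.

\begin{alg}
Put $c_i=\frac12\sqrt{\delta/\kappa_i}$ and $k_i=\lceil\delta/c_i\rceil$. Start one copy of Algorithm 1 at $\bar x_0\in C_1$, with the data $F,C_1,\kappa_1,c_1$. Start another at $\bar y_0\in C_2$, with the mapping $(y,x)\mapsto G(x,y)$ and the data $C_2,\kappa_2,c_2$.

In cycle $p=0,1,\dots$, continue the first copy for $k_1$ iterations with second argument $\bar y_p$, and the other for $k_2$ iterations with second argument $\bar x_p$. In copy $i$, average the $k_i$ new points $z$, giving the $j$th one a weight proportional to $(1-c_i)^{k_i-j}$. Call the two averages $\bar x_{p+1}$ and $\bar y_{p+1}$.
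\end{alg}

\begin{defn}
A mapping $F:H\times H'\to H$ belongs to $\cG(\kappa,q)$ if it is $(\kappa,q)$-Lipschitz continuous and, for every $y$, the mapping $F(\cdot,y)$ is a gradient satisfying
$$\ip{F(x,y)-F(x',y)}{x-x'}\ge\|x-x'\|^2,\quad\forall x,x'\in H.$$
For problem \eqref{sym} we take $H'=H$.
\end{defn}

\begin{defn}
A \emph{method} is a deterministic procedure that knows $\kappa$ and $q$ and works in steps. In each step it names finitely many pairs $(x,y)$, which may depend in any way on earlier answers, and receives the values $F(x,y)$. Finally it returns a point $\hat x$. A step is \emph{diagonal} if all its pairs have $x=y$, and a method is diagonal if all its steps are.
\end{defn}

Our lower bounds count steps, so they allow parallel evaluations. Algorithms 1 and 2 use one evaluation per step.

\section{\bf Results}

We first prove the lower bounds. The origin serves as the initial point.

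\begin{thm}\label{low}
Let $H$ be infinite-dimensional, $C=H$, and $0<q<1<\kappa$.
\begin{enumerate}
\item[(a)] For every method with at most $n$ steps, there is $F\in\cG(\kappa,q)$ for which the solution of \eqref{sym} satisfies
$$\|\hat x-x^*\|\ge(1-r_*)^n\|x^*\|>0 .$$
\item[(b)] Let $\kappa\ge5$ and $M=\lfloor\frac12\sqrt{\kappa-1}\rfloor$. For every method with at most $n$ diagonal steps and at most $k$ other steps, there is an affine $F\in\cG(\kappa,q)$ for which
$$\|\hat x-x^*\|\ge\exp\Big(-\frac\delta q\Big(\frac nM+k\Big)\Big)\|x^*\|>0 .$$
\end{enumerate}
\end{thm}

\begin{proof}
Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Let $E_j$ be the span of $e_1,\dots,e_j$, with $E_0=\{0\}$, and let $S$ be the shift $Se_j=e_{j+1}$. For $\tau\in(0,1)$, the vector $\xi=\sum_{j\ge1}\tau^{j-1}e_j$ satisfies
\begin{equation}\label{xi}
S\xi=\frac{\xi-e_1}{\tau},\qquad S^*\xi=\tau\xi,\qquad\operatorname{dist}(\xi,E_j)=\tau^j\|\xi\|.
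\end{equation}

\smallskip
\noindent{\it Reduction.} Suppose that a mapping $F_0\in\cG(\kappa,q)$ on $\ell^2$ and an integer $M\ge1$ satisfy $F_0(\xi,\xi)=0$ and
\begin{equation}\label{chain}
F_0(x,x)\in E_{j+1},\quad F_0(x,y)\in E_{j+M},\qquad\forall x,y\in E_j,\ j\ge0 .
\end{equation}
We claim that a method with at most $n$ diagonal and $k$ other steps has relative error at least $\tau^{n+Mk}$ on some problem. This is the usual resisting oracle argument, compare \cite{nem}. For a linear isometry $U:\ell^2\to H$, put
$$F(x,y)=UF_0(U^*x,U^*y)+(I-UU^*)x .$$
Then $F\in\cG(\kappa,q)$ and $x^*=U\xi$, and $F$ is affine if $F_0$ is.

We choose the orthonormal vectors $Ue_i$ while the method runs. Suppose that $Ue_1,\dots,Ue_j$ are fixed when a step begins. We require all vectors chosen from now on to be orthogonal to the points named in this step. For these points, $U^*x$ and $U^*y$ are then determined and lie in $E_j$. Choose one more vector if the step is diagonal, and $M$ more otherwise. By \eqref{chain}, this determines the answers.

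When the method stops, at most $n+Mk$ vectors have been fixed. Choose all the others orthogonal to $\hat x$ as well. Each choice is subject to finitely many orthogonality conditions, so it can be made. Now $U^*\hat x\in E_{n+Mk}$, and \eqref{xi} gives
$$\|\hat x-x^*\|\ge\|U^*\hat x-\xi\|\ge\tau^{n+Mk}\|x^*\| .$$

\smallskip
\noindent{\it Proof of} (a). We apply the reduction with $M=1$. Put $r=r_*$, $\tau=1-r$, $t=q/\tau$ and $J=(1-t)/r$. Then $J>0$ by \eqref{size}, and \eqref{root} gives
$$J\Big(\frac1r-r\Big)=\frac{(\delta-r)(1+r)}{r^2}=K.$$
Let $W$ be the closed convex hull of the vectors
$$b_i=r\sum_{l<i}\tau^{l-1}e_l+\tau^{i-1}e_i,\qquad i\ge1,$$
and define
\begin{equation}\label{hard1}
F_0(x,y)=x-JP_W\Big(\frac\xi r-\Big(\frac1r-r\Big)x\Big)-qSy-te_1 .
\end{equation}
The projection term is a stationary form of the example of \cite{dt}, and $qS$ is the classical hard contraction. The projection term, with its sign, is the gradient of a convex function of $x$ and is $K$-Lipschitz continuous. Hence $F_0\in\cG(\kappa,q)$. Since $b_i\to r\xi$, we have $r\xi\in W$, and so
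$$F_0(\xi,\xi)=\xi-Jr\xi-t(\xi-e_1)-te_1=0 .$$

To verify \eqref{chain}, let $x\in E_j$ and $p=\xi/r-(1/r-r)x$. Let $w$ be the projection of $p$ onto the convex hull of $b_1,\dots,b_{j+1}$. As $w\in E_{j+1}$, it suffices to prove that $w=P_W(p)$.

Fix $i>j+1$. The first $j$ coordinates of $b_i-b_{j+1}$ vanish, and the next one equals $-\tau^{j+1}$. The $(j+1)$th coordinate of $w$ lies in $[0,\tau^j]$. Therefore
$$\ip{x}{b_i-b_{j+1}}=0,\qquad-\ip{w}{b_i-b_{j+1}}\le\tau^{2j+1}.$$
Summing a geometric series gives $\ip{\xi}{b_l}=(1+\tau^{2l-1})/(1+\tau)$ for all $l$, whence
$$\frac1r\ip{\xi}{b_i-b_{j+1}}\le\frac{\tau^{2j+3}-\tau^{2j+1}}{r(1+\tau)}=-\tau^{2j+1}.$$
Thus $\ip{p-w}{b_i-b_{j+1}}\le0$. By \eqref{proj}, we have $\ip{p-w}{b_l-w}\le0$ for $l\le j+1$. Adding the case $l=j+1$ to the previous inequality extends this to every $l$. So $w=P_W(p)$, and (a) follows.

\smallskip
\noindent{\it Proof of} (b). Consider the self-adjoint operator
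$$T=M^2(I-S)^*(I-S)-(I-S^M)^*(I-S^M).$$
Since $I-S^M=(I+S+\dots+S^{M-1})(I-S)$, we have $0\le T\le4M^2I\le KI$. Let $\sigma>0$ solve
\begin{equation}\label{sigma}
1-e^{-\sigma}+4M^2\sinh^2\frac{\sigma}{2M}=\frac\delta q .
\end{equation}
The left side increases from $0$ to $\infty$ and is at least $(\sigma-\sigma^2/2)+\sigma^2$. Hence $\sigma$ exists and $\sigma\le\delta/q$. Put $\tau=e^{-\sigma/M}$ and
\begin{equation}\label{hard2}
F_0(x,y)=x+qTx-qS^My-\frac{qM^2}{\tau}e_1 .
\end{equation}
Then $F_0\in\cG(\kappa,q)$, and $F_0(x,y)\in E_{j+M}$ for $x,y\in E_j$. Because $S^*S=I$, we have
$$T=M^2(2I-S-S^*)-2I+S^M+(S^*)^M.$$
So the two long forward shifts cancel on the diagonal:
$$F_0(x,x)=(1-2q)x+q(S^*)^Mx+qM^2(2I-S-S^*)x-\frac{qM^2}{\tau}e_1 .$$
This proves \eqref{chain}. Moreover, by \eqref{xi} and \eqref{sigma},
$$F_0(\xi,\xi)=\Big(\delta-q(1-\tau^M)-qM^2\frac{(1-\tau)^2}{\tau}\Big)\xi=0 .$$
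The reduction gives a relative error of at least $\tau^{n+Mk}=e^{-\sigma(n/M+k)}$, and (b) follows from $\sigma\le\delta/q$.
\end{proof}

Next we show that both bounds are nearly attained.

\begin{thm}\label{up}
Let $0<q<1<\kappa$ and $F\in\cG(\kappa,q)$. Let $x^*$ solve \eqref{sym}, and put $R=\|z_0-x^*\|$.
\begin{enumerate}
\item[(a)] Algorithm 1 with $y_n=z_n$ and $c=r_*$ satisfies
$$\|z_n-x^*\|\le\sqrt{\kappa/\delta}\;(1-r_*)^{n/2}R.$$
\item[(b)] Algorithm 1 with $y_n=x_n$ and $c=\kappa^{-1/2}$ satisfies
$$\|z_n-x^*\|\le\sqrt{\kappa+1}\;\big(1-\delta/\sqrt\kappa\big)^{n/2}R.$$
\item[(c)] Let $C=H$ and $\gamma=1-\min\{\frac2{27},(\kappa\delta)^{-1/2},K\delta\}$. Algorithm 2 with $r=\gamma r_*$ satisfies
$$\|z_n-x^*\|\le\Gamma\,(1-\gamma r_*)^nR,$$
where $\Gamma$ depends only on $\kappa$ and $q$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin in a setting that also covers Algorithm 3. Let $y^*\in H'$, and let $x^*$ solve VIP\eqref{vip} for $h=F(\cdot,y^*)$. In the theorem, $y^*=x^*$. The algorithms commute with translations, so we may assume that $x^*=0$ and $y^*=0$.

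Put $F^*=F(0,0)$, and define $\varphi$ by $\varphi(0)=0$ and $\nabla\varphi(x)=F(x,0)-F^*-x$. Both $\varphi$ and $\frac K2\|\cdot\|^2-\varphi$ have monotone gradients, so they are convex. Hence \eqref{smooth} holds for every $L\ge K$. Also $\varphi\ge0$, since $\nabla\varphi(0)=0$. Write
\begin{equation}\label{dec}
F(x_n,y_n)=F^*+x_n+u_n+v_n,\qquad u_n=\nabla\varphi(x_n),\qquad\|v_n\|\le q\|y_n\|.
\end{equation}

Consider Algorithm 1. Apply \eqref{proj} with $z=0$, and use $\ip{F^*}{z_{n+1}}\ge0$. This gives $\ip{(1+a)z_{n+1}-az_n+u_n+v_n}{z_{n+1}}\le0$, that is,
$$(a+2)\|z_{n+1}\|^2+a\|z_{n+1}-z_n\|^2+2\ip{u_n+v_n}{z_{n+1}}\le a\|z_n\|^2 .$$
The tangent plane of $\varphi$ at $x_n$ lies below $\varphi$ at $w_n$ and at $0$. Since $w_{n+1}-x_n=c(z_{n+1}-z_n)$, it follows from \eqref{smooth} that
\begin{align*}
\varphi(w_{n+1})&\le\varphi(x_n)+\ip{u_n}{w_{n+1}-x_n}+\tfrac12Kc^2\|z_{n+1}-z_n\|^2\\
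&\le(1-c)\varphi(w_n)+c\ip{u_n}{z_{n+1}}+\tfrac12ac\|z_{n+1}-z_n\|^2 .
\end{align*}
Put $\Phi_n=2\varphi(w_n)/c$, so that $\Phi_0\le K\|z_0\|^2/c$. Multiply the last estimate by $2/c$, add the previous one, and use $-2\ip{v_n}{z_{n+1}}\le q\|y_n\|^2+q\|z_{n+1}\|^2$. We obtain
\begin{equation}\label{key}
(a+1+\delta)\|z_{n+1}\|^2+\Phi_{n+1}\le a\|z_n\|^2+(1-c)\Phi_n+q\|y_n\|^2 .
\end{equation}

\smallskip
\noindent{\it Proof of} (a). For $c=r_*$, equation \eqref{root} gives
$$c(a+1+\delta)=\delta+c(2\delta-c)\in[\delta,2\delta].$$
The upper bound means that $a+q\le(1-c)(a+1+\delta)$. So, by \eqref{key}, the quantity $V_n=\|z_n\|^2+\Phi_n/(a+1+\delta)$ satisfies $V_{n+1}\le(1-c)V_n$. The lower bound gives $V_0\le(1+K/\delta)R^2\le\kappa R^2/\delta$.

\smallskip
\noindent{\it Proof of} (b). Now $a=1/c-c$. By convexity,
\begin{align*}
\|x_n\|^2&\le(1-c)\|w_n\|^2+c\|z_n\|^2,\\
\|w_{n+1}\|^2&\le(1-c)\|w_n\|^2+c\|z_{n+1}\|^2 .
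\end{align*}
Insert the first inequality in \eqref{key}, and add the second one multiplied by $(1-c)/c$. For
$$V_n=\Big(\frac1c+\delta\Big)\|z_n\|^2+\Phi_n+\frac{1-c}{c}\|w_n\|^2$$
we get
$$V_{n+1}\le\Big(\frac1c-\delta c\Big)\|z_n\|^2+(1-c)\Phi_n+(1-\delta c)\frac{1-c}c\|w_n\|^2\le(1-\delta c)V_n .$$
Finally, $\|z_n\|^2\le cV_n$ and $cV_0\le(\kappa+1)R^2$.

\smallskip
\noindent{\it Proof of} (c). Here $F^*=0$ and $y_n=z_n$. Put
$$t=\frac q\tau\in(0,1),\qquad J=\frac{1-t}{r},\qquad a=\tau J=\frac1\eta-1,\qquad L=\frac{a(\omega+r\tau)}{1-\tau^2},$$
and note that $J+t=1/\eta$.

We first check that $L\ge K$. Since $\omega\le2$, we have $\omega+r\tau\ge\frac\omega2(2+r\tau)=\frac\omega2(2-r)(1+r)$. Together with \eqref{root} and $r=\gamma r_*$, this gives
$$L\ge\frac\omega2\cdot\frac{\delta(1-\eta)(1+r)}{r^2},\qquad K=\frac{\delta(\gamma-\eta)(\gamma+r)}{r^2}.$$
So it suffices to have $\gamma-\eta\le\frac\omega2(1-\eta)$. With $s=\sqrt{1-\eta}$, this reads
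\begin{equation}\label{s}
s^2(1-s)\le2(1-\gamma).
\end{equation}
There are three cases.
\begin{itemize}
\item If $1-\gamma=\frac2{27}$, then \eqref{s} holds because $s^2(1-s)\le\frac4{27}$.
\item If $1-\gamma=(\kappa\delta)^{-1/2}$, then $1-s\le\eta\le r_*/\delta\le1-\gamma$ by \eqref{size}.
\item If $1-\gamma=K\delta$, then $1-r_*/\delta\le Kr_*^2/\delta\le K\delta$ by \eqref{root} and \eqref{size}. Hence $s^2\le(1-\gamma)+(1-r_*/\delta)\le2(1-\gamma)$.
\end{itemize}
Thus \eqref{smooth} holds with this $L$.

Put $d_{n+1}=v_n+tz_{n+1}$. By \eqref{dec}, the first line of Algorithm 2 becomes
\begin{equation}\label{rec}
Jz_{n+1}+d_{n+1}=az_n-u_n .
\end{equation}
The bound $\|d_{n+1}-tz_{n+1}\|\le t\tau\|z_n\|$ yields
$$2\ip{d_{n+1}}{z_{n+1}}\ge\frac1t\|d_{n+1}\|^2+t\big(\|z_{n+1}\|^2-\tau^2\|z_n\|^2\big).$$
Take squared norms in \eqref{rec} and insert this inequality. As $1+J/t\ge1/\eta$, we find
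\begin{equation}\label{one}
\frac J\eta\big(\|z_{n+1}\|^2-\tau^2\|z_n\|^2\big)+\frac1\eta\|d_{n+1}\|^2\le\|u_n\|^2-2a\ip{u_n}{z_n}.
\end{equation}

Next put $D(x)=\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$ and $p(x)=x-\nabla\varphi(x)/L$. The left inequality in \eqref{smooth} can be written as
$$D(x)-D(x')\le\ip{\nabla\varphi(x)}{p(x)-p(x')}.$$
Taking $x=0$ shows that $D\ge0$. For $n\ge1$, take $x=x_n$ and combine the cases $x'=x_{n-1}$ and $x'=0$ with the weights $\tau^2$ and $1-\tau^2$:
$$D(x_n)-\tau^2D(x_{n-1})\le\ip{u_n}{p(x_n)-\tau^2p(x_{n-1})}.$$
The second line of Algorithm 2, and \eqref{rec} at the index $n-1$, give
\begin{align*}
L\big(p(x_n)-\tau^2p(x_{n-1})\big)&=a(\omega+r\tau)z_n+a\tau^2(z_n-z_{n-1})-u_n+\tau^2u_{n-1}\\
&=a\omega z_n-u_n-\tau^2d_n .
\end{align*}
Consequently,
\begin{equation}\label{two}
\frac{2L}\omega\big(D(x_n)-\tau^2D(x_{n-1})\big)\le2a\ip{u_n}{z_n}-\frac2\omega\|u_n\|^2-\frac{2\tau^2}\omega\ip{u_n}{d_n}.
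\end{equation}

Let $V_n=\frac J\eta\|z_n\|^2+\frac1\eta\|d_n\|^2+\frac{2L}\omega D(x_{n-1})$. Since $\omega(2-\omega)=\eta$, the sum of \eqref{one} and \eqref{two} is
\begin{align*}
V_{n+1}-\tau^2V_n&\le-\frac\eta{\omega^2}\|u_n\|^2-\frac{2\tau^2}\omega\ip{u_n}{d_n}-\frac{\tau^2}\eta\|d_n\|^2\\
&\le-\frac1\eta\Big\|\frac\eta\omega u_n+\tau^2d_n\Big\|^2\le0 .
\end{align*}
Finally, $\|u_0\|\le KR$, $\|v_0\|\le qR$ and $D(x_0)\le KR^2/2$. So $V_1$ is at most $R^2$ times a constant depending only on $\kappa$ and $q$, and (c) follows.
\end{proof}

The two theorems together give the separation announced in Section 1.

\begin{cor}\label{sep}
Let $H$ be infinite-dimensional, $C=H$, $\kappa\ge5$, $\frac12\le q<1$ and $0<\varepsilon\le\delta/(3\kappa)$. Up to absolute constant factors, the least number of evaluations with which a method can guarantee $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ on $\cG(\kappa,q)$ is
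$$\Big(\sqrt{\frac\kappa\delta}+\frac1\delta\Big)\ln\frac1\varepsilon\ \text{ in general,}\qquad\frac{\sqrt\kappa}\delta\ln\frac1\varepsilon\ \text{ for diagonal methods.}$$
Let $M$ be as in Theorem \ref{low}(b). A method with this guarantee and at most $\frac M{4\delta}\ln\frac1\varepsilon$ diagonal steps takes at least $\frac1{4\delta}\ln\frac1\varepsilon$ other steps in the worst case.
\end{cor}

\begin{proof}
By \eqref{size}, $1/r_*$ is within a factor $2$ of $\sqrt{\kappa/\delta}+1/\delta$. Also $r_*\le\frac12$, so $r_*\le-\ln(1-r_*)\le2r_*$. The number $M$ is of order $\sqrt\kappa$, and the prefactors in Theorem \ref{up}(a),(b) are at most $1/\varepsilon$. Parts (a) of the two theorems now give the first order. Theorem \ref{low}(b) forces $n/M+k\ge\frac1{2\delta}\ln\frac1\varepsilon$, and together with Theorem \ref{up}(b) this gives the remaining claims.
\end{proof}

We now return to SVIP\eqref{svip}. The cost of each mapping is governed by its own condition number, and both optimal orders are reached at once.

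\begin{cor}\label{sys}
Consider the systems \eqref{svip} in which $F\in\cG(\kappa_1,q)$ and the mapping $(y,x)\mapsto G(x,y)$ lies in $\cG(\kappa_2,q)$, where $0<q<1<\kappa_i$. Give $H_1\times H_2$ its Hilbert norm. Put $\kappa=\max\{\kappa_1,\kappa_2\}$ and $N_i=\sqrt{\kappa_i/\delta}+1/\delta$, and let $0<\varepsilon\le\delta/(3\kappa)$.
\begin{enumerate}
\item[(a)] Algorithm 3 reduces the distance to the solution by the factor $\varepsilon$ with at most $8N_1\ln\frac1\varepsilon$ evaluations of $F$ and $8N_2\ln\frac1\varepsilon$ evaluations of $G$.
\item[(b)] Let $q\ge\frac12$ and $C_i=H_i=\ell^2$. A method that guarantees this reduction from the origin needs at least $\frac18N_1\ln\frac1{\sqrt2\varepsilon}$ evaluations of $F$ in the worst case, even if it knows $G$. The same holds with the roles of the mappings exchanged.
\item[(c)] Let $\kappa_1=\kappa_2\ge5$ and $C_i=H_i=\ell^2$, and let $M$ be as in Theorem \ref{low}(b). There is an affine system on which every sequence with $(x_0,y_0)=0$ and
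$$(x_n,y_n)\in\operatorname{span}\{(F(x_j,y_j),G(x_j,y_j)):j<n\}$$
has relative error at least $e^{-n\delta/(qM)}$ at every index $n$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Move the solution to the origin. Consider the first copy of Algorithm 1, and write $c=c_1$, $k=k_1$ and $\Theta_n=(a+\delta)\|z_n\|^2+\Phi_n$. Our choice of $c$ gives $c(a+\delta)\le\delta$, that is, $a\le(1-c)(a+\delta)$. So, during cycle $p$, inequality \eqref{key} yields
$$\Theta_{n+1}+\|z_{n+1}\|^2\le(1-c)\Theta_n+q\|\bar y_p\|^2 .$$
Sum these $k$ inequalities with the weights $(1-c)^{k-j}$, whose total we call $s$. Put $X_p=\Theta_{pk}/s$. Both $(1-c)^k$ and $q$ are at most $e^{-\delta}$, so convexity of $\|\cdot\|^2$ gives
$$X_{p+1}+\|\bar x_{p+1}\|^2\le e^{-\delta}\big(X_p+\|\bar y_p\|^2\big).$$
Moreover, $c\Theta_0\le\kappa_1\|\bar x_0\|^2$ and $cs\ge1-e^{-\delta}\ge\delta/2$. Hence $X_0\le2\kappa\|\bar x_0\|^2/\delta$. Adding the corresponding estimates for the second copy and iterating, we get
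$$\|\bar x_p\|^2+\|\bar y_p\|^2\le\frac{3\kappa}\delta e^{-\delta p}\big(\|\bar x_0\|^2+\|\bar y_0\|^2\big).$$
Thus $\lceil\frac3\delta\ln\frac1\varepsilon\rceil\le\frac4\delta\ln\frac1\varepsilon$ cycles suffice. Each of them uses $k_i\le1+2\sqrt{\kappa_i\delta}\le2\delta N_i$ evaluations of the $i$th mapping.

(b) For $\tilde F\in\cG(\kappa_1,q^2)$, put $F(x,y)=\tilde F(x,y/q)$ and $G(x,y)=y-qx$. This system is admissible. Its solution is $(x^*,qx^*)$, where $\tilde F(x^*,x^*)=0$. By Theorem \ref{low}(a), a method with $n$ evaluations of $F$ can succeed only if $(1-r)^n\le\sqrt2\varepsilon$, where $r=r_*(\kappa_1,q^2)$. By \eqref{size}, $r\le\frac34$ and $r\le\min\{2\delta,\sqrt{2\delta/\kappa_1}\}\le4/N_1$. Hence $-\ln(1-r)\le2r\le8/N_1$.

(c) Take $F=F_0$ from \eqref{hard2} and $G(x,y)=F_0(y,x)$. The solution is $(\xi,\xi)$. By \eqref{chain} and induction, $x_n=y_n\in E_n$, and the claim follows from \eqref{xi}.
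\end{proof}

Part (c) covers Algorithm 2 of \cite{kaz}, the extragradient method, and their inertial variants with arbitrary scalar coefficients.

\begin{rem}\rm
The bounds carry over to SSpVIP. Since $q<1$, the first system has only one solution. So, if the split system is solvable, as \cite{kaz} assumes, and $F,G$ are of gradient type, then Algorithm 3 solves it without using $f,g,A,B$. Conversely, each of our examples is a solvable split problem with $A=B=I$, $f=F$ and $g=G$. The lower bounds then apply with the evaluations of $f$ and $g$ counted as evaluations of $F$ and $G$.
\end{rem}

\begin{rem}\rm
Three questions remain open. The first is whether the factor $1-r_*$ itself can be attained. The second is the exact constant in the cost $\sqrt\kappa/\delta$ of diagonal methods. The third is whether Theorem \ref{low} extends to randomized methods.
\end{rem}

\end{document}
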